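\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\J}{\mathbb{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\ee}{\mathsf{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{On the Symplectic Spectrum of Linear Quantum Stochastic Systems:\\ Optimal Absorbers and the Distance to Passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable linear quantum stochastic system without static squeezers has a pure Gaussian steady state precisely when it is a symplectic transformation of a completely passive system. This paper asks what the steady state reveals when it is mixed. Consider a stable system driven by vacuum fields, with all outputs retained, and let $\nu_j=\cosh\theta_j$ be the symplectic eigenvalues of its steady state in decreasing order. We prove an exact theorem of Adamjan--Arov--Krein type: feeding the outputs to a stable linear system of at most $k$ oscillators can bring the largest symplectic eigenvalue of the joint steady state down to $\nu_{k+1}$, and no further. We then show that the least uniform logarithmic error with which $k$ oscillators (static squeezers allowed) reproduce the output spectrum lies between $\theta_{k+1}/2$ and $\sum_{j>k}\theta_j$, and that neither constant can be improved. As an application, for systems without static squeezers, we determine the $H^\infty$ distance to the completely passive class up to a factor $1+2\sum_j\sinh\theta_j$. Steady-state purity $\mu$ forces such a system of $n$ oscillators to be nearly passive if and only if $n(1-\mu)$ is small.
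\end{abstract}

\noindent{\bf Keywords:} Linear quantum stochastic systems, symplectic eigenvalues, coherent quantum absorbers, model reduction, Hankel-norm approximation, passivity

\section{Introduction} \label{sec:intro}

Networks of optical cavities, beam splitters and parametric amplifiers are modeled by linear quantum stochastic systems \cite{JNP08,NJD09}. They are used as coherent controllers, as sources of squeezed and entangled light, and for the dissipative preparation of Gaussian states \cite{KY12,Yama12}. The matrices of such a system obey physical realizability constraints, so a classical approximation of it need not describe any device. This has led to reduction methods that respect the constraints, among them quasi-balanced truncation \cite{Nurd14}, tangential interpolation \cite{TN17} and $H^2$ optimization \cite{WXZP24,BZ26}.

While studying the scope of quasi-balanced truncation, Techakesari and Nurdin \cite{TN14} showed that passivity can be read from the steady state. A stable system without static squeezers is completely passive if and only if its controllability Gramian $P$ is the identity. Hence the systems with a pure steady state are the symplectic transformations of the completely passive ones (see \cite{Yama12} for one direction). Two other results have a similar flavor. Levitt and Gu\c{t}\u{a} \cite{LG17} showed that the least number of oscillators that generates a given system's output spectrum is the number of mixed normal modes of its steady state; see also \cite{LGN18}. Stannigel, Rabl and Zoller \cite{SRZ12} constructed a \emph{coherent absorber}, a second system of the same size that is placed downstream and makes the joint steady state pure; see \cite{Lev17} for linear systems and \cite{Tsang24} for a general theory.

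For linear systems, these three statements only detect whether a symplectic eigenvalue of $P$ equals $1$. They do not say whether a nearly pure steady state implies a nearly passive system, or what can be done with an absorber that is too small to be perfect. We therefore ask: \emph{what do the values of the symplectic eigenvalues of $P$ measure?}

In this paper, we show that they play the part of Hankel singular values, with the cascade connection in place of subtraction and the completely passive systems in place of zero. Let $G$ be a stable system with all outputs retained, and let $\nu_j(G)=\cosh\theta_j$ be the symplectic eigenvalues of $P$ in decreasing order. Our results are as follows.
\begin{enumerate}
\item Over all stable systems $F$ with at most $k$ oscillators, the minimum of $\nu_1(FG)$ is exactly $\nu_{k+1}(G)$ (Theorem~\ref{thm:aak}). The optimal $F$ is constructed explicitly.
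\item The least logarithmic error in reproducing the output spectrum of $G$, uniformly in frequency, with $k$ oscillators and static squeezers lies between $\theta_{k+1}/2$ and $\sum_{j>k}\theta_j$. Both constants are best possible (Theorem~\ref{thm:spectrum} and Examples~\ref{ex:ndpa} and \ref{ex:dpa}).
\item If $G$ has no static squeezers, then $g=\log\|G\|_\infty\le2\sum_j\theta_j$, and the $H^\infty$ distance from $G$ to the completely passive class lies between $e^g-1$ and $(1+2\sum_j\sinh\theta_j)\sinh g$ (Theorem~\ref{thm:passive}). This gives the sharp bound on the gain in terms of purity and the number of oscillators (Corollary~\ref{cor:purity}).
\end{enumerate}
No quasi-balanceability is assumed. Setting the relevant $\theta_j$ to zero recovers the existence of perfect linear absorbers, the count of oscillators in \cite{LG17}, and the passivity of the transfer function when the steady state is pure. To our knowledge, the quantitative statements are new.

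Several ideas are borrowed. Building an absorber from a purification of the steady state is due to \cite{SRZ12}. Our first result is modeled on the theorem of Adamjan, Arov and Krein \cite{AAK71}, and the plan of its proof follows Glover \cite{Glov84}: dilate to a system whose singular values all coincide, then discard an antistable part. Removing one singular value at a time is also from \cite{Glov84}. Multiplicative approximation of classical spectra is treated in \cite{DP84,Glov86,Green88,GA89}, without the constraint that the approximant be a quantum system. Non-Euclidean distances in amplifier theory go back to Helton \cite{Helt82}, and entanglement spectra give lower bounds for fermionic Gaussian matrix product states in \cite{FC22}. The main new ingredient here is a dilation that is itself a physically realizable cascade.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:absorber} constructs the dilation and the optimal absorber, and Section~\ref{sec:spectrum} treats the output spectrum. The application to nearly passive systems is in Section~\ref{sec:passive}, and Section~\ref{sec:conclusion} concludes.

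\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}
We write $\imath=\sqrt{-1}$. The transpose, entrywise conjugate and conjugate transpose of a matrix are $X^\top$, $X^\#$ and $X^\dag$, and $^*$ denotes the adjoint of an operator or the conjugate of a scalar. The symbols $\J$ and $Z$ stand for block diagonal matrices, of the size required by context, with diagonal blocks
$\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$,
respectively. A real matrix $T$ is symplectic if $T\J T^\top=\J$. Real matrices with $\J X=X\J$ are the real forms of complex matrices of half the size, and transposition then corresponds to $^\dag$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\|X\|_\infty=\sup_\omega\|X(\imath\omega)\|$.

\subsection{The class of linear quantum stochastic systems}
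A system of $n$ oscillators coupled to $m$ vacuum fields evolves in quadrature form as
\[
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw,
\]
where $xx^\top-(xx^\top)^\top=2\imath\J$ and $dw\,dw^\top=(I+\imath\J)dt$. We retain all outputs, so $D$ is $2m\times2m$. The real matrices $A,B,C,D$ satisfy the physical realizability conditions \cite{JNP08,Nurd14}
\begin{equation}\label{eq:pr}
A\J+\J A^\top+B\J B^\top=0,\qquad C=D\J B^\top\J,\qquad D\J D^\top=\J .
\end{equation}
From now on, a \emph{system} is a quadruple $G=(A,B,C,D)$ satisfying \eqref{eq:pr}, and $G(s)=D+C(sI-A)^{-1}B$ is its transfer function. Its \emph{degree} is $n$; a system of degree $0$ is a constant symplectic matrix. It is \emph{stable} if $A$ is Hurwitz, it has \emph{no static squeezers} if $D$ is unitary, and it is \emph{completely passive} if $\J X=X\J$ for each $X\in\{A,B,C,D\}$. Systems that are connected or compared always have the same $m$.

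Symplectic changes of the state coordinates preserve \eqref{eq:pr}, and so does the deletion of oscillators, that is, of the corresponding rows and columns \cite{Nurd14}. Substitution shows that \eqref{eq:pr} is equivalent to
\[
A^\top\J+\J A+C^\top\J C=0,\qquad \J B+C^\top\J D=0,\qquad D^\top\J D=\J .
\]
Thus $G^\top=(A^\top,C^\top,B^\top,D^\top)$ is also a system. Moreover, any two complex solutions of $\dot x=Ax+Bu$, $y=Cx+Du$ satisfy
\begin{equation}\label{eq:conserve}
\frac{d}{dt}\,x^\dag\J\tilde x=u^\dag\J\tilde u-y^\dag\J\tilde y .
\end{equation}
For stable $G$ this gives
\begin{equation}\label{eq:junitary}
G(\imath\omega)^{-1}=\J^\top G(\imath\omega)^\dag\J .
\end{equation}
Matrices with the property \eqref{eq:junitary} form a group, and each has the same norm as its inverse. In particular, $G(\imath\omega)$ is unitary if $G$ is stable and completely passive.

Feeding the output of $G$ to $F=(A',B',C',D')$ gives the \emph{cascade} $FG$. It is the system with matrices
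\begin{equation}\label{eq:cascade}
\bA=\begin{bmatrix}A&0\\B'C&A'\end{bmatrix},\qquad \bB=\begin{bmatrix}B\\B'D\end{bmatrix},\qquad \bC=\begin{bmatrix}D'C&C'\end{bmatrix},\qquad \mathbf D=D'D .
\end{equation}

\subsection{Steady states and output spectra}
The controllability and observability Gramians of a stable system solve
\begin{equation}\label{eq:lyap}
AP+PA^\top+BB^\top=0,\qquad A^\top Q+QA+C^\top C=0 .
\end{equation}
Here $P$ is the covariance of the Gaussian steady state. By \eqref{eq:pr} and \eqref{eq:lyap}, $P+\imath\J\ge0$, and hence $P>0$. By Williamson's theorem \cite{Will36}, there are symplectic coordinates in which
\[
P=\diag(\nu_1I_2,\ldots,\nu_nI_2),\qquad \nu_1\ge\cdots\ge\nu_n\ge1 .
\]
We write $\nu_j=\nu_j(G)$ for these \emph{symplectic eigenvalues}, put $\nu_j=1$ for $j>n$, and define
\[
\theta_j=\arccosh\nu_j,\qquad \tau_k=\text{the sum of the distinct numbers among }\theta_{k+1},\theta_{k+2},\ldots .
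\]
The purity of the steady state is $\prod_j\nu_j^{-1}$. Replacing $G$ by $TG$ with $T$ constant and symplectic does not change $P$, which often allows us to take $D=I$. The result that motivates this paper is the following.

\begin{lemma}\cite[Lemmas 3, 4 and 10]{TN14}\label{lem:TN}
A stable system with unitary $D$ is completely passive if and only if $P=I$. It is symplectically similar to a completely passive system if and only if $\nu_1=1$.
\end{lemma}

We also record an energy identity. If $\omega$ is real and $\imath\omega f=Af+Bu-z$, then taking the real part of the inner product with $P^{-1}f$ and using \eqref{eq:lyap} gives
\begin{equation}\label{eq:energy}
|u-B^\top P^{-1}f|^2=|u|^2-2\Re\{f^\dag P^{-1}z\}.
\end{equation}
With $z=0$, this says that $I-B^\top P^{-1}(\imath\omega I-A)^{-1}B$ is unitary.

The stationary output field is determined by its spectrum $\Phi(\omega)=G(\imath\omega)G(\imath\omega)^\dag$. For stable systems $G$ and $\hat G$, let
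\[
d(G,\hat G)=\log\|\hat G^{-1}G\|_\infty .
\]
By \eqref{eq:junitary}, $d$ is a pseudometric, and $d(G,\hat G)$ is the least $\delta$ such that
\begin{equation}\label{eq:sandwich}
e^{-2\delta}\hat\Phi(\omega)\le\Phi(\omega)\le e^{2\delta}\hat\Phi(\omega)\quad\text{for all }\omega .
\end{equation}
Thus $d$ bounds the relative error in the variance of every linearly filtered output quadrature, however strongly it is squeezed.

\section{Optimal coherent absorbers} \label{sec:absorber}

A perfect absorber makes every symplectic eigenvalue of the cascade equal to $1$. We will instead aim at a common value $\nu\ge1$. The oscillators of $G$ that already have this value will need no partner in the absorber. Those with a smaller value will get partners of ``negative variance'', which are discarded afterwards.

\subsection{Equalizing the symplectic eigenvalues}

The first lemma supplies a complex structure on the fields that is compatible with the unpartnered oscillators.

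\begin{lemma}\label{lem:E}
Let $\nu=\cosh\theta$ with $\theta\ge0$, and let $A_2\in\mathbb R^{2p\times2p}$ and $B_2\in\mathbb R^{2p\times2m}$, $p\ge0$, satisfy
\begin{equation}\label{eq:iso}
\nu(A_2+A_2^\top)+B_2B_2^\top=0,\qquad A_2\J+\J A_2^\top+B_2\J B_2^\top=0 .
\end{equation}
Then there is an $E\in\mathbb R^{2m\times2m}$ such that, with $S=\J E^\top$ and $\hat S=(SS^\top)^{1/2}$:
\begin{enumerate}
\item[(i)] $E^2=-I$ and $\J B_2=B_2E$;
\item[(ii)] $(I-\imath E)(\nu^{-1}I+\imath\J)(I-\imath E)^\dag=0$;
\item[(iii)] $\|S^{-1}-\nu I\|=\sinh\theta$, and $\hat S$ is symplectic.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X_\mp=\frac12(X\pm\J^\top X\J)$ for the parts of a matrix $X$ that commute and anticommute with $\J$, and abbreviate $(B_2)_\mp$ to $B_\mp$. The commuting parts of \eqref{eq:iso} give
\[
B_-B_-^\top+B_+B_+^\top=-\nu(A_2+A_2^\top)_-=\nu(B_-B_-^\top-B_+B_+^\top).
\]
Hence $B_+B_+^\top=\lambda^2B_-B_-^\top$, where $\lambda=\sqrt{(\nu-1)/(\nu+1)}<1$. So $B_+Z$ and $\lambda B_-$ are the real forms of two complex matrices with the same Gram matrix, and they differ by a unitary right factor. It follows that $B_2=B_-(I+\lambda V)$ for an orthogonal $V$ that anticommutes with $\J$. (If $p=0$, take $V=Z$.) Put
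\[
E=(I+\lambda V)^{-1}\J(I+\lambda V).
\]
Then (i) holds, and
\[
S=(I-\lambda V^\top)(I+\lambda V^\top)^{-1},\qquad S^{-1}=\J^\top S\J .
\]
Thus $S$ is normal. For $|\zeta|=1$ we have
\[
\left|\frac{1-\lambda\zeta}{1+\lambda\zeta}-\nu\right|=\lambda(1+\nu)\left|\frac{\lambda+\zeta}{1+\lambda\zeta}\right|=\sinh\theta ,
\]
so $(S-\nu I)^\top(S-\nu I)=(\nu^2-1)I$. This gives the first part of (iii). In terms of $E$, it says that
\[
M=\nu^{-1}(I+EE^\top)-\J E^\top+E\J=0 .
\]
The left side of (ii) expands to $M-\imath EM$, which proves (ii). Finally, normality gives $(SS^\top)^{-1}=\J^\top SS^\top\J$. Taking square roots, $\hat S^{-1}=\J^\top\hat S\J$, so $\hat S$ is symplectic.
\end{proof}

Now let $G$ be stable with $D=I$, and fix $\nu=\cosh\theta\ge1$. Order the Williamson coordinates as $x=(x_1,x_2)$, so that
\[
P=\diag(P_1,\nu I),\qquad P_1=\diag(P_>,P_<).
\]
Here $P_>$ contains the $r$ oscillators with $\nu_j>\nu$, and $P_<$ contains the $l$ oscillators with $\nu_j<\nu$. Empty blocks are allowed. Partition $A,B,C$ according to $(x_1,x_2)$. The pair $(A_{22},B_2)$ satisfies \eqref{eq:iso}; let $E,S,\hat S$ be given by Lemma~\ref{lem:E}.

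Let $P_1'=\diag(P_>,-P_<)$. Let $\Delta$ be the invertible diagonal matrix whose $2\times2$ block for the $j$-th oscillator is $\sqrt{\nu_j^2/\nu^2-1}\,Z$ if $\nu_j>\nu$, and $\sqrt{1-\nu_j^2/\nu^2}\,I_2$ if $\nu_j<\nu$. Define
\[
\Pi=\begin{bmatrix}\nu^{-1}P_1&0&\Delta\\0&I&0\\\Delta&0&\nu^{-1}P_1'\end{bmatrix}.
\]
Checking one pair of oscillators at a time shows that $\Pi\J\Pi=\J$. The matrix $\Pi$ is indefinite when $l>0$. Finally, put
\begin{equation}\label{eq:F0}
\begin{aligned}
B'&=(\Delta\J)^{-1}\big(B_1E-\nu^{-1}P_1\J B_1\big),\qquad C'=\J B'^\top\J,\\
A'&=-\big(\Delta A_{11}^\top+\nu^{-1}B'(C_1P_1+B_1^\top)\big)\Delta^{-1}.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:dilation}
The quadruple $F_0=(A',B',C',I)$ is a system of degree $r+l$, and $A'$ has no eigenvalue on the imaginary axis. The matrices \eqref{eq:cascade} of $F_0G$ satisfy
\begin{equation}\label{eq:dilation}
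\nu(\bA\Pi+\Pi\bA^\top)+\bB\bB^\top=0,\qquad \bC\Pi=-S\bB^\top .
\end{equation}
Moreover,
\begin{equation}\label{eq:obsF}
A'^\top P_1'+P_1'A'+C'^\top\hat S^{-2}C'=0 .
\end{equation}
\end{proposition}
\begin{proof}
Index blocks by $1,2,3$, the last referring to the state of $F_0$. Let $K=\Pi\J$, so that $K^2=-I$ and $(I-\imath K)(\Pi+\imath\J)=0$.

We first show that $K\bB=\bB E$. Let $Y=K\bB-\bB E$. Its first block row vanishes by the definition of $B'$, and its second by Lemma~\ref{lem:E}(i). Since $K^2=-I$ and $E^2=-I$, we have $KY+YE=0$. The first block row of this identity is $\Delta\J Y_3=0$, so $Y=0$. Consequently,
\[
\bC\Pi=\J\bB^\top\J\Pi=-\J(K\bB)^\top=-S\bB^\top .
\]

Next, consider the Hermitian matrix
\[
R=\bA(\Pi+\imath\J)+(\Pi+\imath\J)\bA^\top+\bB(\nu^{-1}I+\imath\J)\bB^\top .
\]
From $(I-\imath K)\bB=\bB(I-\imath E)$ and Lemma~\ref{lem:E}(ii),
\begin{equation}\label{eq:residual}
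(I-\imath K)R(I-\imath K)^\dag=0 .
\end{equation}
The blocks $R_{11},R_{12},R_{22}$ vanish by \eqref{eq:pr} and \eqref{eq:lyap} for $G$. The imaginary part of $[R_{31}\ R_{32}]$ is $B'(C\J+\J B^\top)=0$, and the real part of $R_{31}$ vanishes by the definition of $A'$. So only the real block $R_{32}$, its transpose and $R_{33}$ remain. The first two block rows of $I-\imath K$ are
\[
\begin{bmatrix}I-\imath\nu^{-1}P_1\J&0&-\imath\Delta\J\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&I-\imath\J&0\end{bmatrix}.
\]
The $(1,2)$ block of \eqref{eq:residual} therefore gives $R_{32}(I-\imath\J)=0$, and taking real parts, $R_{32}=0$. The $(1,1)$ block then gives $R_{33}=0$. Thus $R=0$. Its real part is the first equation of \eqref{eq:dilation}, and $\Im\{R_{33}\}=0$ says that $F_0$ satisfies \eqref{eq:pr}.

Suppose that $\bA^\top w=\imath\omega w$ with $\omega$ real. By \eqref{eq:dilation}, $\bB^\top w=0$. The real and imaginary parts of $R=0$ then give $\bA\Pi w=-\imath\omega\Pi w$ and $\bA\J w=-\imath\omega\J w$. Since $A$ is Hurwitz, the first two blocks of both $\J w$ and $\Pi w$ vanish. The former gives $w_1=0$ and $w_2=0$, and the latter then gives $\Delta w_3=0$. So $w=0$, and $A'$ has no imaginary eigenvalue.

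Finally, \eqref{eq:dilation} implies
\begin{equation}\label{eq:obsW}
\nu(\bA^\top\Pi^{-1}+\Pi^{-1}\bA)+\bC^\top\hat S^{-2}\bC=0 .
\end{equation}
Since $\Pi^{-1}=\J^\top\Pi\J$, the $(3,3)$ block of $\nu\Pi^{-1}$ is $P_1'$, and the $(3,3)$ block of \eqref{eq:obsW} is \eqref{eq:obsF}.
\end{proof}

\subsection{The best absorber of a given degree}

We can now give an operational meaning to each symplectic eigenvalue.

\begin{theorem}\label{thm:aak}
For every stable system $G$ and every $k\ge0$,
\[
\min\{\nu_1(FG):\ F\text{ is a stable system of degree at most }k\}=\nu_{k+1}(G).
\]
\end{theorem}
\begin{proof}
The lower bound is the known interlacing of symplectic eigenvalues \cite{BJ15}; we include the short argument. Let $F$ have degree $k'\le k$, let $\mathbf P$ be the controllability Gramian of $FG$, and put $t=\nu_1(FG)$. The matrix $\mathbf P+\imath t\J$ is congruent to a diagonal matrix with entries $\nu_j(FG)\pm t$. It is therefore nonpositive on a subspace of dimension $n+k'$. Its leading block is $P+\imath t\J$, obtained by restricting to codimension $2k'$, and so this block is nonpositive on a subspace of dimension at least $n-k'$. Hence at most $k'$ of the $\nu_j(G)$ exceed $t$, and $t\ge\nu_{k+1}(G)$.

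For attainment we may assume $D=I$, since $D^{-1}$ can be included in $F$. Apply Proposition~\ref{prop:dilation} with $\nu=\nu_{k+1}(G)$, so that $r\le k$. By \eqref{eq:obsF}, the form $v^\top P_1'v$ is nonincreasing along $\dot v=A'v$. It is therefore nonnegative on the stable subspace of $A'$ and nonpositive on the antistable subspace $\mathcal U$. These two subspaces are complementary, and $P_1'$ has $2r$ positive and $2l$ negative eigenvalues. Their dimensions are thus $2r$ and $2l$.

To remove $\mathcal U$ as a set of oscillators, we need $\J$ to be nondegenerate on it. A nonzero $v=(v_>,v_<)\in\mathcal U$ satisfies $v_>^\top P_>v_>\le v_<^\top P_<v_<$. Since $P_>>\nu I$ and $P_<<\nu I$, it follows that $|v_>|<|v_<|$. In particular, $v\mapsto v_<$ is a bijection from $\mathcal U$ to $\mathbb R^{2l}$. Given $v\ne0$, choose $w\in\mathcal U$ with $w_<=\J v_<$. Then
\[
w^\top\J v\ge|v_<|^2-|w_>||v_>|>0,
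\]
as required.

We can therefore choose symplectic coordinates $(x_s,x_u)$ for $F_0$ in which $\mathcal U=\{x_s=0\}$. In these coordinates $A'$ is block lower triangular, and its leading block is Hurwitz. Deleting $x_u$ leaves a stable system $F$ of degree $r$.

Transform $\Pi$ to the new coordinates; it remains symmetric and symplectic. Partition it according to $a=(x,x_s)$ and $u=x_u$. The matrix $\bA$ is block lower triangular for this partition, so \eqref{eq:dilation} shows that the controllability Gramian of $FG$ is $\nu\Pi_{aa}$. In particular, $\Pi_{aa}>0$. The block $(\Pi^{-1})_{uu}$ represents the restriction of the form $\nu^{-1}P_1'$ to $\mathcal U$, so it is nonpositive. The block inversion formula now gives
\[
\J^\top\Pi_{aa}\J=(\Pi^{-1})_{aa}=\Pi_{aa}^{-1}+\Pi_{aa}^{-1}\Pi_{au}(\Pi^{-1})_{uu}\Pi_{ua}\Pi_{aa}^{-1}\le\Pi_{aa}^{-1}.
\]
In Williamson coordinates for $\Pi_{aa}$, this says that all its symplectic eigenvalues are at most $1$. Hence $\nu_1(FG)\le\nu$.
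\end{proof}

The number $(\nu_j-1)/2$ is the mean thermal occupation of the $j$-th normal mode. The theorem therefore determines the lowest occupation to which $k$ downstream oscillators can bring the most occupied normal mode of the cascade.

\section{Approximation of the output spectrum} \label{sec:spectrum}

When $\nu\le\nu_n$ there is no antistable part to discard, and the dilation also controls the gain of the cascade.

\begin{lemma}\label{lem:gain}
Let $G$ be stable of degree $n$, and let $1\le\nu=\cosh\theta\le\nu_n$. Suppose that exactly $r$ of the $\nu_j$ exceed $\nu$. Then there is a stable system $F$ of degree $r$ such that $\|FG\|_\infty\le e^\theta$, and the observability Gramian of $F$ has symplectic eigenvalues $\nu_1,\ldots,\nu_r$.
\end{lemma}
\begin{proof}
We may again assume $D=I$. In Proposition~\ref{prop:dilation} we have $l=0$ and $P_1'=P_1>0$. By \eqref{eq:obsF} and the absence of imaginary eigenvalues, $A'$ is Hurwitz. Since $\hat S$ is symplectic, $F=\hat S^{-1}F_0$ is a system, and its observability Gramian is $P_1$.

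By \eqref{eq:dilation}, the cascade has controllability Gramian $\mathbf P=\nu\Pi$, and $\bC=-\nu S\bB^\top\mathbf P^{-1}$. Hence
\[
S^{-1}F_0(s)G(s)=(S^{-1}-\nu I)+\nu\big(I-\bB^\top\mathbf P^{-1}(sI-\bA)^{-1}\bB\big).
\]
The last bracket is unitary on the imaginary axis, by \eqref{eq:energy}. The matrix $\hat S^{-1}S$ is orthogonal, so Lemma~\ref{lem:E}(iii) gives $\|FG\|_\infty\le\sinh\theta+\cosh\theta=e^\theta$.
\end{proof}

By \eqref{eq:obsW}, the two Gramians of this cascade are $\nu\Pi$ and $\nu\Pi^{-1}$. It is thus quasi-balanceable in the sense of \cite{Nurd14,TN14}, whether or not $G$ is.

For the lower bound, we recover the $\theta_j$ from the action of $G$ on signals. Regard $G(\imath\omega)$ as an invertible Fourier multiplier on $L^2(\mathbb R;\mathbb C^{2m})$. Let $\pp$ be the orthogonal projection onto signals supported on $t>0$, and write $\pp_G=G^{-1}\pp G$.

\begin{lemma}\label{lem:proj}
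For stable $G$, the operator $\pp_G$ is unitarily equivalent to the direct sum of an orthogonal projection and two copies of each block
$\left[\begin{smallmatrix}1&\sinh\theta_j\\0&0\end{smallmatrix}\right]$, $j=1,\ldots,n$.
Consequently, $\|\pp_G-\pp_G^*\|_1=4\sum_j\sinh\theta_j$, and any two stable systems satisfy
\begin{equation}\label{eq:lipschitz}
|\theta_j(G)-\theta_j(\hat G)|\le2\,d(G,\hat G)\qquad\text{for all }j\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal Cu=\int_{-\infty}^0e^{-At}Bu(t)\,dt$ be the state at time $0$, so that $\mathcal C\mathcal C^*=P$. Integrating \eqref{eq:conserve} over $t>0$ gives $G^*\J\pp G=\J\pp+\mathcal C^*\J\mathcal C$. By \eqref{eq:junitary},
\[
\pp_G=\pp+\mathcal E,\qquad \mathcal E=\J^\top\mathcal C^*\J\mathcal C .
\]
Since $\pp\mathcal E=\mathcal E\pp=0$, the operator $\mathcal E$ is an idempotent acting on the signals supported on $t<0$. The nonzero eigenvalues of $\mathcal E^*\mathcal E=\mathcal C^*\J^\top P\J\mathcal C$ are those of $\J^\top P\J P$, namely each $\nu_j^2$ twice. With respect to its range and the orthogonal complement, $\mathcal E=\left[\begin{smallmatrix}I&X\\0&0\end{smallmatrix}\right]$. Thus $I+XX^*$ has eigenvalues $\nu_j^2$, and the singular value decomposition of $X$ gives the stated form. The formula for the trace norm follows.

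The matrix $\left[\begin{smallmatrix}1&2\sinh\theta\\0&-1\end{smallmatrix}\right]$ has singular values $e^{\pm\theta}$. Therefore, for every $j\ge1$,
\[
e^{\theta_j(G)}=\inf\{\|2\pp_G-I-Y\|:\ \operatorname{rank}Y<2j\}.
\]
With $W=\hat G^{-1}G$ we have $2\pp_{\hat G}-I=W(2\pp_G-I)W^{-1}$ and $\|W\|=\|W^{-1}\|=e^{d(G,\hat G)}$. This proves \eqref{eq:lipschitz}.
\end{proof}

Let $\delta_k(G)$ be the infimum of $d(G,\hat G)$ over all stable systems $\hat G$ of degree at most $k$. Their feedthrough may be any symplectic matrix.

\begin{theorem}\label{thm:spectrum}
For every stable system $G$ and every $k\ge0$,
\[
\tfrac12\theta_{k+1}\le\delta_k(G)\le\tau_k\le\sum_{j>k}\theta_j .
\]
More precisely, there is a stable system $\hat G$ with $d(G,\hat G)\le\tau_k$ that has one oscillator for each $\nu_j>\nu_{k+1}$, and these $\nu_j$ are its symplectic eigenvalues.
\end{theorem}
\begin{proof}
A system of degree at most $k$ has $\theta_{k+1}=0$, so the lower bound follows from \eqref{eq:lipschitz}.

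For the upper bound, we show how to remove the smallest symplectic eigenvalue, with its full multiplicity, at a cost of at most $\theta_n$. Apply Lemma~\ref{lem:gain} with $\nu=\nu_n$, obtaining $F$ of degree $r$ with $\|FG\|_\infty\le e^{\theta_n}$. If $r=0$, take $\hat G=F^{-1}$.

Otherwise, $F^\top$ is a stable system with symplectic eigenvalues $\nu_1,\ldots,\nu_r>1$, because transposition exchanges the two Gramians. Apply Lemma~\ref{lem:gain} to $F^\top$ with $\nu=1$. This gives a stable $\tilde F$ of degree $r$ with $\|\tilde FF^\top\|_\infty\le1$. The system $\hat G=\tilde F^\top$ has symplectic eigenvalues $\nu_1,\ldots,\nu_r$, and $\|F\hat G\|_\infty\le1$. By \eqref{eq:junitary}, $\|(F\hat G)^{-1}\|_\infty\le1$ as well. Hence
\[
\|\hat G^{-1}G\|_\infty=\|(F\hat G)^{-1}FG\|_\infty\le e^{\theta_n}.
\]
The remaining symplectic eigenvalues are unchanged, so this step can be repeated until all $\nu_j\le\nu_{k+1}$ have been removed. The triangle inequality completes the proof.
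\end{proof}

The next two examples show that neither constant can be improved, for any $k$.

\begin{example}\label{ex:ndpa}
Let $m=2$. Let $U=(-I_2,\,-\sqrt2\,[I_2\ 0],\,\sqrt2\,[I_2\ 0]^\top,\,I_4)$ be a passive cavity on the first field, and for $t\ge0$ let
\[
T=\begin{bmatrix}\cosh(t/2)I_2&\sinh(t/2)Z\\\sinh(t/2)Z&\cosh(t/2)I_2\end{bmatrix}.
\]
The nondegenerate amplifier $T^{-1}UT$ has $P=(\cosh t)I_2$, and $d(T^{-1}UT,T^{-1})=\log\|UT\|_\infty=t/2$. Let $G$ consist of $n$ such amplifiers on separate fields, with parameters $t_1\ge\cdots\ge t_n$, so that $\theta_j=t_j$. Replacing the last $n-k$ of them by their constant matrices $T^{-1}$ gives an error $t_{k+1}/2$. Thus $\delta_k(G)=\theta_{k+1}/2$ is attained for every prescribed symplectic spectrum and every $k$.
\end{example}

\begin{example}\label{ex:dpa}
Let $m=1$. For $t\ge0$ and $\kappa>0$, the degenerate amplifier
\[
A=-\kappa\diag(1-\tanh t,\,1+\tanh t),\qquad C=-B=\sqrt{2\kappa}\,I_2,\qquad D=I_2
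\]
has $\nu_1=\cosh t$ and transfer matrix $-\diag(e^{2t},e^{-2t})$ at $s=0$. Given $t_1\ge\cdots\ge t_n\ge0$, let $G^\kappa=G_n\cdots G_1$, where $G_j$ is this amplifier with parameters $t_j$ and $\kappa^j$.

We claim that $\theta_j(G^\kappa)\to t_j$ as $\kappa\to\infty$. The blocks of the controllability Gramian are $\frac1{2\pi}\int X_iX_j^\dag\,d\omega$, where
\[
X_j=(\imath\omega I-A_j)^{-1}B_j\,G_{j-1}(\imath\omega)\cdots G_1(\imath\omega),\qquad \|X_j\|\le\frac{c\,\kappa^{j/2}}{\kappa^j+|\omega|},
\]
with $c$ independent of $\kappa$. This bound shows that the off-diagonal blocks tend to zero. In the $j$-th diagonal block, substitute $\omega=\kappa^j\omega'$. The earlier amplifiers tend to $I$ for $\omega'\ne0$, so by dominated convergence this block tends to the Gramian of $G_j$ alone. The claim follows. For every $\kappa$, on the other hand,
\begin{equation}\label{eq:dc}
G^\kappa(0)=\pm\diag(e^{2t_*},e^{-2t_*}),\qquad G^\kappa(\infty)=I,\qquad t_*=t_1+\cdots+t_n .
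\end{equation}

Now take the $t_j$ distinct, and let $G$ consist of $2k+1$ copies of $G^\kappa$ on separate fields. Then $\tau_k(G)\to t_*$. If $\hat G$ is stable of degree at most $k$, then $\hat G(0)-\hat G(\infty)$ has rank at most $2k$. So there is a nonzero vector $v$, supported on the $2k+1$ amplified quadratures, with $v^\top\hat G(0)=v^\top\hat G(\infty)$. Applying \eqref{eq:sandwich} to $v$ at $\omega=0$ and $\omega=\infty$, and using \eqref{eq:dc}, gives $d(G,\hat G)\ge t_*$. Hence $\delta_k(G)/\tau_k(G)\to1$.
\end{example}

The approximant in Theorem~\ref{thm:spectrum} may contain a static squeezer even when $G$ does not. Simply deleting the purest oscillators avoids this, at the price of a factor of two. The resulting estimate is the counterpart of Green's bound for balanced stochastic truncation \cite{Green88}, with $\tanh\theta_j$ in the role of the canonical correlations.

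\begin{proposition}\label{prop:trunc}
Let $G$ be stable and written in Williamson coordinates, and suppose that $k=0$ or $\nu_k>\nu_{k+1}$. The system $G_k$ obtained by keeping the first $k$ oscillators is stable, has symplectic eigenvalues $\nu_1,\ldots,\nu_k$, and satisfies $d(G,G_k)\le2\tau_k$.
\end{proposition}
\begin{proof}
By repetition it suffices to treat the case $D=I$ and $P=\diag(P_1,\nu I)$, where $\nu=\cosh\theta=\nu_{k+1}$. The leading block of \eqref{eq:lyap} is the Lyapunov equation of $G_k$, with solution $P_1>0$. So $A_{11}$ has no eigenvalue in the open right half plane.

Suppose that $\mathcal W=\ker(A_{11}^\top-\imath\omega I)\ne0$ for a real $\omega$. Then $B_1^\top\mathcal W=0$. By \eqref{eq:pr} and \eqref{eq:lyap}, both $P_1\mathcal W$ and $\J\mathcal W$ lie in $\ker(A_{11}+\imath\omega I)$, and they equal it by dimension. Hence $\mathcal W$ contains an eigenvector $w$ of $\J^{-1}P_1$, that is, $P_1w=\pm\imath\nu_j\J w$ for some $j\le k$. The $(2,1)$ blocks of \eqref{eq:lyap} and \eqref{eq:pr} give
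\[
A_{21}P_1w+\nu A_{12}^\top w=0,\qquad A_{21}\J w+\J A_{12}^\top w=0 .
\]
Thus $(\nu I\mp\imath\nu_j\J)A_{12}^\top w=0$, and $A_{12}^\top w=0$ because $\nu_j\neq\nu$. Then $(w,0)$ is an eigenvector of $A^\top$ with eigenvalue $\imath\omega$, a contradiction. So $G_k$ is stable.

Fix $\omega$, and let $G(\imath\omega)u=G_k(\imath\omega)v$. Let $x$ and $\hat x$ be the corresponding state amplitudes, the latter padded with zeros. Then $C(x-\hat x)=v-u$, and
\[
\imath\omega x=Ax+Bu,\qquad \imath\omega\hat x=A\hat x+Bv-z
\]
for a vector $z$ supported on the deleted coordinates. Since $A-BC=\J A^\top\J$, the vector $\xi=\J(x-\hat x)$ satisfies $\imath\omega\xi=-A^\top\xi+\J z$. Taking the real part of the inner product with $P\xi$ gives
\[
|u-v|^2=|B^\top\xi|^2=-2\nu\Re\{x^\dag z\}.
\]
Put $u'=u-B^\top P^{-1}x$ and $v'=v-B^\top P^{-1}\hat x$. Applying \eqref{eq:energy} to $x$, $\hat x$ and $x+\hat x$ gives
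\[
|u'|=|u|,\qquad |v'|=|v|,\qquad |u'+v'|^2=|u+v|^2+\nu^{-2}|u-v|^2 .
\]
By the parallelogram law, $|u'-v'|=|u-v|\tanh\theta$. Therefore $|v|-|u|\le(|u|+|v|)\tanh\theta$, which is $|v|\le e^{2\theta}|u|$.
\end{proof}

\section{Application: The distance to the class of completely passive systems} \label{sec:passive}

Closeness of output spectra says nothing about phases, so a further argument is needed to obtain a robust form of Lemma~\ref{lem:TN} for transfer functions. Let $\varepsilon(G)$ be the infimum of $\|G-U\|_\infty$ over all stable completely passive systems $U$, of any degree. We will use the bound of Enns and Glover \cite{Enns84,Glov84}: for a stable real rational matrix $X$, the norm $\|X-X(\infty)\|_\infty$ is at most twice the sum of the distinct singular values of the Hankel operator $\pp X(I-\pp)$.

\begin{theorem}\label{thm:passive}
Let $G$ be a stable system of degree $n$ with unitary $D$, and let $g=\log\|G\|_\infty$. Then $\frac12\theta_1\le g\le2\tau_0$, and
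\[
e^g-1\le\varepsilon(G)\le\Big(1+2\sum_j\sinh\theta_j\Big)\sinh g .
\]
The upper bound is met by a completely passive system of degree at most $n$.
\end{theorem}
\begin{proof}
Since $D$ is unitary and symplectic, we may assume $D=I$. Then $g=d(G,I)$, and the bounds on $g$ follow from \eqref{eq:lipschitz} and Proposition~\ref{prop:trunc} with $k=0$. A stable completely passive system has norm $1$, so $\varepsilon(G)\ge e^g-1$.

For the upper bound, split $G=G_-+G_+$ with $G_\mp=\frac12(G\pm\J^\top G\J)$. On the imaginary axis, $\J^\top G\J=(G^\dag)^{-1}$. Writing $\Phi=e^{2L}$ with $L$ Hermitian, we obtain
\begin{equation}\label{eq:split}
\sup_\omega\|L\|=g,\qquad \|G_+\|_\infty=\sinh g,\qquad \Psi:=G_-G_-^\dag=\tfrac14(\Phi+2I+\Phi^{-1})=\cosh^2L .
\end{equation}
Let the columns of $\ee\in\mathbb C^{2m\times m}$ be orthonormal, with $\ee\ee^\dag=\frac12(I+\imath\J)$. The real form of a complex $m\times m$ rational matrix $X(s)$ is $\ee X(s)\ee^\dag+\ee^\#X(s^*)^\#\ee^\top$. In this sense $G_-$ is the real form of $G_c=\ee^\dag G\ee$. By \eqref{eq:split}, $G_c$ is invertible on the imaginary axis.

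We first extract a passive factor. We have $\det G_c(s)=\det(sI-A_\times)/\det(sI-A)$, where $A_\times=A-B\ee\ee^\dag C$. From \eqref{eq:pr},
\[
A_\times(\imath\J)+(\imath\J)A_\times^\dag=BB^\top\ge0 .
\]
The form $\imath\J$ is therefore nonnegative on the antistable subspace of $A_\times^\dag$. As it has signature $(n,n)$, $\det G_c$ has at most $n$ zeros in the right half plane. If $\zeta$ is such a zero and $G_c(\zeta)c=0$ with $|c|=1$, put
\[
b(s)=I-\frac{2\Re\{\zeta\}}{s+\zeta^*}\,cc^\dag .
\]
The real form of $b$ is the transfer function of a single passive cavity. The matrix $G_cb^{-1}$ is stable, and its determinant has one zero fewer in the right half plane. Repeating this step and passing to real forms gives $G_-=OU$. Here $U$ is stable and completely passive of degree at most $n$, both $O$ and $O^{-1}$ are stable, $O(\infty)=I$, and $OO^\dag=\Psi$. Thus
\begin{equation}\label{eq:GU}
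\|G-U\|_\infty\le\|G_+\|_\infty+\|O-I\|_\infty=\sinh g+\|O-I\|_\infty .
\end{equation}

It remains to estimate $O-I$. We regard all symbols as operators on $L^2$. We have $\pp_G-\pp_G^*=G^{-1}[\pp,\Phi](G^*)^{-1}$, and $\Phi^{-1/2}G$ is unitary. By Lemma~\ref{lem:proj}, the operator $X=\Phi^{-1/2}[\pp,\Phi]\Phi^{-1/2}$ therefore has $\|X\|_1=4\sum_j\sinh\theta_j$. Using $[\pp,\Phi^{-1}]=-\Phi^{-1}[\pp,\Phi]\Phi^{-1}$, we find $[\pp,\Psi]=\frac14(e^LXe^L-e^{-L}Xe^{-L})$, and so
\[
\Psi^{-1/2}[\pp,\Psi]\Psi^{-1/2}=\tfrac12\big((\tanh L)X+X\tanh L\big).
\]
Since $\Psi^{-1/2}O$ is unitary, the operator $\pp_O=O^{-1}\pp O$ satisfies
\[
\|\pp_O-\pp_O^*\|_1\le4\tanh g\sum_j\sinh\theta_j .
\]
Let $\mathcal H=\pp O(I-\pp)$. Because $O$ and $O^{-1}$ are causal, $\pp_O=\pp+O^{-1}\mathcal H$, and $O^{-1}\mathcal H$ maps signals on $t<0$ to signals on $t>0$ and annihilates the latter. Hence $\|\pp_O-\pp_O^*\|_1=2\|O^{-1}\mathcal H\|_1$. With $\|O\|_\infty=\cosh g$, this yields
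\[
\|\mathcal H\|_1\le2\sinh g\sum_j\sinh\theta_j .
\]
As $O$ is the real form of a complex matrix, $\mathcal H$ is the direct sum of an operator and its complex conjugate, and each of its singular values has even multiplicity. The Enns--Glover bound thus gives $\|O-I\|_\infty\le\|\mathcal H\|_1$. Substituting in \eqref{eq:GU} completes the proof.
\end{proof}

Since $\sinh g\le e^g-1$, the two bounds on $\varepsilon(G)$ differ by a factor of at most $1+2\sum_j\sinh\theta_j$. The upper bound also holds for any subset of the outputs. Quasi-balanced truncation \cite{Nurd14} applies to the corresponding outputs of $U$, and so it can be used on $G$ at an additional error no larger than that bound.

We can now say exactly how pure the steady state has to be.

\begin{corollary}\label{cor:purity}
For $n\ge1$ and $0<\mu\le1$, let $\mathcal G$ be the set of stable systems of degree $n$, with any number of fields, that have unitary $D$ and steady-state purity at least $\mu$. Put $t=n\arccosh(\mu^{-1/n})$. Then
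\[
\sup_{G\in\mathcal G}\|G\|_\infty=e^{2t},\qquad e^{2t}-1\le\sup_{G\in\mathcal G}\varepsilon(G)\le(1+2\sinh t)\sinh2t .
\]
Along any sequence of pairs $(n,\mu)$, the last supremum tends to zero if and only if $n(1-\mu)\to0$.
\end{corollary}
\begin{proof}
For $G\in\mathcal G$ we have $\sum_j\log\cosh\theta_j\le\log(1/\mu)$. Convexity of $\log\cosh$ gives $\sum_j\theta_j\le t$, and hence $\sum_j\sinh\theta_j\le\sinh t$. The upper bounds follow from Theorem~\ref{thm:passive}.

The lower bounds are trivial if $\mu=1$. Otherwise, use Example~\ref{ex:dpa} with all $t_j=t'/n$, where $t'<t$. For large $\kappa$ we have $G^\kappa\in\mathcal G$, and $\|G^\kappa\|_\infty\ge e^{2t'}$ by \eqref{eq:dc}. Now let $t'\to t$.

Finally, $n\log(1/\mu)=n^2\log\cosh(t/n)$ lies between $\log\cosh t$ and $t^2/2$. So $t\to0$ if and only if $n\log(1/\mu)\to0$, which is equivalent to $n(1-\mu)\to0$.
\end{proof}

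In particular, there are single-field systems whose steady-state purity tends to $1$ while their gain, and their distance from every completely passive system, tend to infinity. The equivalence of purity and passivity in \cite{TN14} is robust for each fixed degree, but purity alone gives no bound that is uniform in the degree.

\section{Conclusion} \label{sec:conclusion}

We have shown that the symplectic eigenvalues of the steady state of a stable linear quantum stochastic system are approximation numbers. Each of them is the exact optimal value of an absorber problem. Their tail bounds the error in generating the output spectrum with fewer oscillators, from both sides and with sharp constants. In the absence of static squeezers, they also control the gain and the distance to the completely passive class. The absorber theorem and the lower bounds concern systems with all outputs retained, whereas the upper bounds on approximation errors pass to any subset of outputs. We have not determined the exact value of $\delta_k(G)$ for a general system, nor the best absorber when only some of the outputs are accessible.

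\end{document}
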